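# Peaceman–Rachford has the least splitting constant per alternation among stable schemes that preserve stationary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-step and multistep schemes for $u'+(A+B)u=0$ built from analytic functions of $A$ alone and of $B$ alone, with at most $s$ alternations per step. We assume that the scheme is consistent with a simple principal root, is stable for all pairs of monotone matrices, and preserves stationary solutions. We show that its splitting error constant $\kappa$ governs the slow modes of real problems, to first order in their decay rate, even for large time steps. We prove that $\kappa\ge 1/(4s^2)$, with equality if and only if the spectrum of the scheme always contains that of $s$ equal Peaceman–Rachford steps. Douglas–Rachford is characterized in the same way among the firmly nonexpansive schemes with one alternation.

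---

Let $A$ and $B$ be maximal monotone operators on a Hilbert space, and let $C=A+B$. For the evolution equation

$$u'+Cu\ni 0 \tag{1}$$

and the stationary equation $Cu\ni0$, Lions and Mercier [10] studied the iterates of

$$F_\gamma=(2J_A^\gamma-I)(2J_B^\gamma-I),\qquad G_\gamma=\tfrac12(I+F_\gamma),\qquad\text{where } J_A^\gamma=(I+\gamma A)^{-1}.$$

These are their Algorithm I (Peaceman–Rachford) and Algorithm II (Douglas–Rachford). The solution is read from the iterate $v^n$ as $u^n=J_B^\gamma v^n$.

Both algorithms are consistent with (1), both are unconditionally stable, and the stationary solutions correspond to their fixed points. The forward–backward scheme lacks the second property, and the scheme $J_A^\gamma J_B^\gamma$ lacks the third.

In the parabolic experiments of [10], Algorithm I needed about half as many iterations as Algorithm II. The explanation given there is that a step of I advances time by $\lambda=2\gamma$, and a step of II by $\lambda=\gamma$. For linear operators both can be written

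$$(I+\gamma A)(I+\gamma B)(u^{n+1}-u^n)+\lambda Cu^n=0. \tag{2}$$

The splitting thus introduces the term $\kappa\lambda^2AB(u^{n+1}-u^n)$, with $\kappa=\frac14$ for I and $\kappa=1$ for II. At equal splitting error, I goes twice as far.

We ask whether *any* scheme with the same three properties can improve on this factor two. The competitor may store earlier iterates, use the exact flows of $A$ and $B$, and combine any number of parallel branches with negative or complex weights. We charge it only for the number $s$ of times that it must turn to $A$ in succession.

Under the assumptions of §1.1, the answer is no.

- Every such scheme has a constant $\kappa$. To first order in their decay rate, it moves the slow modes as a relaxed Algorithm II with $\gamma=\sqrt\kappa\,\lambda$ would (Theorem 1).
- The relaxation factor $\kappa^{-1/2}$ is at most $2s$ (Theorem 2).
- If it equals $2s$, the scheme has the eigenvalues of $s$ steps of Algorithm I on every monotone linear problem (Theorem 3).

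Only matrices are used as test problems, so these restrictions apply also to schemes designed for nonlinear operators.

The model for these statements is Dahlquist's theorem that the trapezoidal rule has the smallest error constant among second order A-stable multistep methods [6], extended to multistage methods in [15]. That theory rests on the scalar test equation, on which $e^{-A}e^{-B}$ is exact. Our proofs use noncommuting pairs in an essential way.

The closest result for splittings is due to Ryu [12]. He shows that relaxed Douglas–Rachford is the only unconditionally convergent splitting that stores one vector and evaluates one resolvent of each operator. We restrict neither the storage nor the functions of $A$ and $B$ that are evaluated, and we treat every $s$.

Section 1 defines the class of schemes and computes the speed of the slow modes. Section 2 proves the bound and treats the case of equality. Section 3 contains examples, and §4 some closing comments.

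## 1. The slow modes of a stable scheme

### 1.1. Assumptions and notations

We write $(x,y)=y^*x$. A complex matrix $A$ is *monotone* if $\operatorname{Re}(Ax,x)\ge0$ for all $x$.

DEFINITION. A *scheme of depth $s\ge1$* is a finite sum

$$T(A,B)=\sum_j E_j\otimes\psi_{j0}(B)\,\varphi_{j1}(A)\,\psi_{j1}(B)\cdots\varphi_{js}(A)\,\psi_{js}(B). \tag{3}$$

Here the $E_j$ are complex $r\times r$ matrices, and the functions $\varphi_{jk},\psi_{jk}$ are holomorphic in a neighborhood of the closed right half-plane. A step of length $\lambda$ is $V^{n+1}=T(\lambda A,\lambda B)V^n$, where $V^n$ consists of $r$ vectors.

Polynomials, resolvents and exponentials are all allowed in (3). We make three assumptions.

**(H1) Consistency.** The number $1$ is an algebraically simple eigenvalue of $T(0,0)$. For small scalars $a,b$, the eigenvalue of $T(a,b)$ near $1$ is $\zeta(a,b)=1-a-b+O(|a|^2+|b|^2)$.

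**(H2) Unconditional stability.** For all monotone matrices $A,B$ of any size, $T(A,B)$ has spectral radius at most $1$.

**(H3) Preservation of stationary solutions.** If $A,B$ are monotone and $A+B$ is singular, then $1$ is an eigenvalue of $T(A,B)$.

Assumption (H2) is weaker than boundedness of the iterates. Assumption (H3) holds whenever every stationary solution is the image of a fixed point under a linear map. For schemes with real coefficients it suffices to check both on real matrices, since the real form of $A$ is unitarily equivalent to $A\oplus\bar A$.

By (H3), $\zeta(a,-a)=1$ for small imaginary $a$, and hence for all small $a$. Therefore

$$\zeta(a,b)=1-\frac{a+b}{m(a,b)},\qquad m(a,-a)=1-\nu a-\kappa a^2+O(a^3), \tag{4}$$

with $m$ holomorphic near the origin. We call $\kappa$ the *splitting constant* of the scheme. For (2) with $\lambda=1$ we have $m=(1+\gamma a)(1+\gamma b)$ and $\kappa=\gamma^2$.

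We call $(A,B,e)$ a *neutral triple* if $A$ and $B$ are monotone and

$$|e|=1,\qquad Ce=0,\qquad (Be,e)=0.$$

For real data the last condition follows from the others. The triple is *simple* if $e$ spans $\ker C$.

Since $A+A^*$ and $B+B^*$ are positive semidefinite, a neutral triple satisfies

$$C^*e=0,\qquad B^*e=-Be,\qquad A^*e=-Ae=Be. \tag{5}$$

In an orthonormal basis beginning with $e$, it therefore has the form

$$B=\begin{pmatrix}0&-\varepsilon f^*\\ \varepsilon f&B'\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\0&C'\end{pmatrix}, \tag{6}$$

with $\varepsilon$ real, $|f|=1$, and $B'$ and $A'=C'-B'$ monotone. Conversely, (6) always defines a neutral triple. It is simple exactly when $C'$ is invertible.

### 1.2. Speed of the slow modes

Let $(A(\tau),B(\tau))$ be a holomorphic family of matrices, not necessarily monotone, equal at $\tau=0$ to the pair of a simple neutral triple. Then $C(\tau)$ has the small eigenvalue $\mu\tau+O(\tau^2)$, where $\mu=(\dot C(0)e,e)$. The exact flow multiplies this mode by $1-\lambda\mu\tau+O(\tau^2)$ in each step.

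**THEOREM 1.** *Assume (H1)–(H3). Then $\kappa$ is real, and $m(a,-a)=1-\nu a-\kappa a^2$ exactly.*

*Moreover, let $(A,B,e)$ be a simple neutral triple. For every $\lambda>0$ outside a discrete set, $1$ is an algebraically simple eigenvalue of $T(\lambda A,\lambda B)$. For such $\lambda$ and any family as above, this eigenvalue continues as*

$$\zeta(\tau)=1-\frac{\lambda\mu\tau}{1+\kappa\lambda^2|Be|^2}+O(\tau^2). \tag{7}$$

#### 1.2.1. Preliminary results

Let $\mathcal S$ be the algebra of series $p=\sum p_w w$, taken over the words $w$ in two noncommuting letters $C,B$, such that $|p_w|\le c^{|w|+1}$ for some $c$. We use the following elementary facts.

- Such a series converges on *small* pairs of matrices, the threshold on their norms being independent of their size.
- A series with nonzero constant term is invertible in $\mathcal S$.
- If, in every dimension, a series vanishes on a nonempty open set of small pairs, then it is zero. Indeed, each homogeneous part is then a polynomial identity for matrices of all sizes.

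We first reduce $T$ to a single series. Choose the basis of $\mathbb C^r$ so that $T(0,0)=\operatorname{diag}(1,Q)$, where $1$ is not an eigenvalue of $Q$. Let

$$\Pi=\frac1{2\pi i}\oint(\zeta-T)^{-1}d\zeta,$$

the integral being over a small circle around $1$. By the Neumann series, the entries of $\Pi$ lie in $\mathcal S$, and $\Pi(0,0)=\operatorname{diag}(1,0)$.

For small pairs, the first block column of $\Pi$ is a basis of its range. In this basis $T$ acts as $\Pi_{11}^{-1}(T\Pi)_{11}$, which we write as $1-h$. Hence the eigenvalues of $T$ near $1$ are those of $1-h$, with the same multiplicities. By (H1),

$$h=C+\text{words of length at least two}.$$

**LEMMA 1.** *Under (H1) and (H3), $h=h_1Ch_2$, where $h_1,h_2\in\mathcal S$ have constant term $1$.*

*Proof.* Sort the words of $h$ by their first letter and by their last letter:

$$h=Ch'+Bp=h''C+qB.$$

The series $h'$ and $h''$ have constant term $1$, while $p$ and $q$ have none. Put $n=\sum_w h_{BwB}\,w$.

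Evaluate $h$ on a small pair of the form (6). Only the letter $B$ passes from one block to the other, and both letters have zero upper left entry. Hence

$$h(C,B)=\begin{pmatrix}-\varepsilon^2f^*nf+O(\varepsilon^3)&-\varepsilon f^*p+O(\varepsilon^2)\\ \varepsilon qf+O(\varepsilon^2)&h+O(\varepsilon)\end{pmatrix},$$

where the series on the right are evaluated at $(C',B')$.

By (H3) this matrix is singular. If $h(C',B')$ is invertible, the Schur complement of the lower right block must therefore vanish. Its coefficient of $\varepsilon^2$ gives $f^*(n-ph^{-1}q)f=0$ for every $f$, that is,

$$n=ph^{-1}q. \tag{8}$$

This holds on a nonempty open set of pairs, namely near $A'=B'=aI$ with $a>0$ small. By analytic continuation it holds for all small pairs at which $h$ is invertible.

Next we divide $q$ and $p$ by $h$. Write $q=Cq_1+Bq_2$ and put $g=(h')^{-1}q_1$. Then $q=hg+q_0$ with $q_0\in B\mathcal S$. In the same way, $p=\tilde gh+p_0$ with $p_0\in\mathcal SB$. By (8), $p_0h^{-1}q_0$ agrees with the series

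$$n_0=n-\tilde ghg-\tilde gq_0-p_0g.$$

Suppose that $p_0$ and $q_0$ are both nonzero. Let $P_0$ and $Q_0$ be their homogeneous parts of lowest degree. Substitute $(\delta C,\delta B)$ and let $\delta\to0$. We find that $P_0C^{-1}Q_0$ equals a homogeneous part of $n_0$, for all matrices with $C$ invertible.

Now $P_0C^{-1}Q_0$ is a nontrivial combination of words $wC^{-1}w'$, where $w$ ends with $B$ and $w'$ begins with $B$. In the free group on $C,B$ these words are reduced, pairwise distinct, and distinct from all positive words. Free groups are residually finite, so the finitely many words involved remain distinct in some finite quotient. They are then linearly independent in its regular representation. This is a contradiction.

Thus $q_0=0$ or $p_0=0$. In the first case $h=h''C+hgB$, so $h=h''C(1-gB)^{-1}$. In the second case $h=(1-B\tilde g)^{-1}Ch'$. □

Put $M=h_1^{-1}h_2^{-1}$. The eigenvalues $z$ of $h$ are the roots of $\det(C-zM)=0$. On scalars, $M$ is the function $m$ of (4).

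Consider a small simple neutral triple and a family through it. The adjugate of $C$ is $(\det C')\,ee^*$, so

$$\det\bigl(C(\tau)-zM(\tau)\bigr)=\det C'\cdot\bigl(\mu\tau-z(Me,e)\bigr)+O(|z|^2+|\tau|^2).$$

Since $(Me,e)$ is close to $1$, the eigenvalue $1$ of $T$ is algebraically simple, and it continues as

$$\zeta(\tau)=1-\frac{\mu\tau}{(Me,e)}+O(\tau^2). \tag{9}$$

**LEMMA 2.** *Under (H1)–(H3), $\kappa$ is real and*

$$M=1+\nu B-\kappa B^2+\text{words that begin or end with }C. \tag{10}$$

*Proof.* Apply (9) to the family $(A+\tau ee^*,B)$, which is monotone for $\operatorname{Re}\tau\ge0$. By (H2), $\operatorname{Re}\bigl(\tau/(Me,e)\bigr)\ge0$ on this half-plane. Hence $(Me,e)$ is real.

Let $N=\sum_wM_{BwB}\,w$. Words that begin or end with $C$ contribute nothing to $(Me,e)$, and neither does the word $B$. By (5) and (6),

$$(Me,e)=1-(NBe,Be)=1-\varepsilon^2f^*N(C',B')f+O(\varepsilon^3).$$

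So the holomorphic function $f^*N(C',B')f$ is real on the open set of small pairs for which $A'$ and $B'$ have positive definite Hermitian parts. It is therefore constant.

This holds for all $f$ and in every dimension, so the series $N$ reduces to a real constant. Comparison with (4) identifies this constant as $-\kappa$, and the coefficient of $B$ in $M$ as $\nu$. □

#### 1.2.2. Proof of Theorem 1

The first assertion is (10) evaluated on scalars with $C=0$.

For small simple neutral triples, (10) and (5) give $(Me,e)=1+\kappa|Be|^2$. So (9) proves (7) for small $\lambda>0$. To reach large $\lambda$, let

$$D(\zeta,\tau,\lambda)=\det\bigl(\zeta-T(\lambda A(\tau),\lambda B(\tau))\bigr).$$

This function is holomorphic near $(1,0,\lambda)$ for every $\lambda\ge0$. At these points, for small $\lambda>0$, we have shown that $\partial_\zeta D\neq0$ and that

$$D=0,\qquad (1+\kappa\lambda^2|Be|^2)\,\partial_\tau D=\lambda\mu\,\partial_\zeta D.$$

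Both identities extend analytically to all $\lambda>0$. The zeros of $\partial_\zeta D(1,0,\lambda)$ and of $1+\kappa\lambda^2|Be|^2$ form a discrete set, which does not depend on the family. Outside this set, (7) follows from the implicit function theorem. □

*Remark 1.* We shall see that $\kappa>0$. Put $\gamma=\sqrt\kappa\,\lambda$. The denominator in (7) is then $|e+\gamma Be|^2$. The change of variable $v=u+\gamma Bu$ of [10] thus appears in every scheme of the class.

Algorithm II with parameter $\gamma$ has the eigenvalue $1-\gamma\mu\tau/|e+\gamma Be|^2+O(\tau^2)$. To first order in $\tau$, one step of $T$ is therefore worth $\kappa^{-1/2}$ steps of II, with the same factor for all these problems.

*Remark 2.* The constant $\kappa$ is also the coefficient of the cross term in the error of an arbitrary mode. Suppose that the scheme has order two, so that $M=1+\frac12C+\cdots$. Let $\sigma$ be a simple eigenvalue of $C$, with right and left eigenvectors $x,x'$ normalized by $(x,x')=1$. Inserting (10) and $-B^2=AB-CB$ in $\det(C-zM)=0$ gives, for the corresponding eigenvalue $\zeta$ of $T(\lambda A,\lambda B)$,

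$$\zeta-e^{-\lambda\sigma}=\lambda^3\Bigl[\kappa\,\sigma\,(ABx,x')+\sigma^2\bigl((c_AA+c_BB)x,x'\bigr)\Bigr]+O(\lambda^4).$$

Here $c_A$ and $c_B$ are the error constants of the scheme when $B=0$ and when $A=0$, respectively.

## 2. Optimality of Algorithms I and II

### 2.1. The lower bound

**THEOREM 2.** *A scheme of depth $s$ that satisfies (H1)–(H3) has*

$$\kappa\ge\frac1{4s^2}.$$

*Equality holds for $T=(F_\gamma)^s$ with $\gamma=1/(2s)$.*

The proof rotates $A$ relative to $B$ through a complex angle. Let $(A,B,e)$ be a neutral triple with $Be\ne0$. Put

$$f=Be/|Be|,\qquad K=ef^*+fe^*.$$

The Hermitian matrix $K$ has its eigenvalues in $\{-1,0,1\}$. Hence $y^K$ is defined for all complex $y\neq0$, and it is unitary for $|y|=1$. Set

$$X_\lambda(y)=y^{-2s}\,T\bigl(\lambda\,y^KAy^{-K},\,\lambda B\bigr). \tag{11}$$

**LEMMA 3.** *Assume (H1)–(H3), and let $\lambda>0$. Then $X_\lambda(y)$ is a polynomial in $1/y$, and its spectral radius is at most $1$ for $|y|\ge1$.*

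*If the triple is simple and $\lambda$ lies outside a discrete set, then $1$ is an algebraically simple eigenvalue of $X_\lambda(1)$. It continues as $1-j(\lambda)(y-1)+O((y-1)^2)$, where*

$$j(\lambda)=2s-\frac{2\lambda|Be|}{1+\kappa\lambda^2|Be|^2}\ge0. \tag{12}$$

*Proof.* Each factor $\varphi(\lambda y^KAy^{-K})=y^K\varphi(\lambda A)y^{-K}$ is a Laurent polynomial with exponents between $-2$ and $2$. Each term of (3) has $s$ such factors, so $X_\lambda$ is a polynomial in $1/y$.

For $|y|=1$ the rotated matrix is monotone. By (H2), $|\operatorname{tr}X_\lambda(y)^k|$ is then at most the size of the matrix $X_\lambda$, for every $k$. The maximum principle extends this bound to $|y|\ge1$. For such $y$, let $\xi_i$ be the eigenvalues of $X_\lambda(y)$. The series

$$\sum_k x^k\operatorname{tr}X_\lambda(y)^k=\sum_i\frac1{1-\xi_ix}$$

converges for $|x|<1$, which gives $|\xi_i|\le1$.

Now apply Theorem 1 with $\tau=y-1$. By (5),

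$$\mu=\bigl((KA-AK)e,e\bigr)=(Ae,f)-(f,A^*e)=-2|Be|.$$

This gives the stated expansion. The eigenvalue has modulus at most $1$ for real $y>1$, so $j(\lambda)\ge0$. □

*Proof of Theorem 2.* Take any simple neutral triple with $|Be|=1$. By (12), for all $\lambda>0$ outside a discrete set,

$$\frac{\lambda}{1+\kappa\lambda^2}\le s.$$

If $\kappa\le0$, the left side is unbounded above, which is impossible. If $\kappa>0$, its supremum is $1/(2\sqrt\kappa)$. This proves the bound.

The scheme $(F_\gamma)^s$ has depth $s$. It is nonexpansive and fixes $u+\gamma Bu$ whenever $Cu=0$. On scalars,

$$\zeta(a,b)=\Bigl(1-\frac{2\gamma(a+b)}{(1+\gamma a)(1+\gamma b)}\Bigr)^s.$$

For $\gamma=1/(2s)$ it is therefore consistent, and $m(a,-a)=1-\gamma^2a^2$. □

### 2.2. The case of equality

Throughout this subsection $\gamma=1/(2s)$. We write

$$R_A=(I-\gamma A)(I+\gamma A)^{-1},\qquad F=F_\gamma=R_AR_B.$$

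**THEOREM 3.** *Let $T$ be a scheme of depth $s$ that satisfies (H1)–(H3). Then $\kappa=1/(4s^2)$ if and only if*

$$\det(\zeta-F^s)\quad\text{divides}\quad\det\bigl(\zeta-T(A,B)\bigr)$$

*for all monotone matrices $A,B$. For a one-step scheme ($r=1$), this means that the two characteristic polynomials coincide.*

If the divisibility holds, the two schemes have the same function $\zeta(a,b)$, and hence the same $\kappa$. For the converse we assume $\kappa=\gamma^2$ and prove two lemmas.

**LEMMA 4.** *Let $(A,B,e)$ be a neutral triple with $|Be|=1/\gamma$. Then $y^{2s}$ is an eigenvalue of $T(y^KAy^{-K},B)$ for every $y\ne0$.*

*Proof.* We must show that $\det(I-X_1(y))\equiv0$. Replacing $B$ by $B+\delta(I-ee^*)$ and letting $\delta\downarrow0$, we may assume that the triple is simple.

Suppose that the determinant does not vanish identically. Choose $y_0$ with $|y_0|>1$ at which it is nonzero. For $\lambda$ near $1$, the function

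$$\Theta_\lambda(y)=\operatorname{tr}\,(I-X_\lambda(y))^{-1}$$

is rational in $y$, and $\Theta_\lambda(y_0)$ stays bounded as $\lambda\to1$.

We have $\operatorname{Re}\,(1-\xi)^{-1}\ge\frac12$ when $|\xi|\le1$ and $\xi\ne1$. By Lemma 3, $\Theta_\lambda$ therefore has positive real part in $|y|>1$. In particular it has no pole there or at infinity. Herglotz's theorem gives a positive measure $\rho_\lambda$ on the unit circle such that

$$\operatorname{Re}\Theta_\lambda(y)=\int\frac{|y|^2-1}{|y-\xi|^2}\,d\rho_\lambda(\xi),\qquad \rho_\lambda(\{1\})=\lim_{y\downarrow1}\frac{y-1}2\,\Theta_\lambda(y).$$

Take $\lambda\ne1$ outside the discrete set of Lemma 3. Since $\kappa=\gamma^2$ and $|Be|=2s$, formula (12) becomes

$$j(\lambda)=2s\,\frac{(1-\lambda)^2}{1+\lambda^2}>0.$$

Near $y=1$ we have $\Theta_\lambda(y)=1/\bigl(j(\lambda)(y-1)\bigr)+O(1)$. Hence $\rho_\lambda(\{1\})=1/(2j(\lambda))$, and

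$$\operatorname{Re}\Theta_\lambda(y_0)\ge\frac1{2j(\lambda)}\,\frac{|y_0|^2-1}{|y_0-1|^2}.$$

The right side tends to infinity as $\lambda\to1$. This is a contradiction. □

**LEMMA 5.** *Let $A,B$ be monotone, and let $Fv=\omega v$ with $|v|=|\omega|=1$. Then $\omega^s$ is an eigenvalue of $T(A,B)$ in each of the following cases:*

*(i) $(R_Bv,v)=0$;*

*(ii) neither $A$ nor $B$ has an eigenvalue on the imaginary axis.*

*Proof.* (i) Put $v'=R_Bv$. Both reflections are contractions and $|Fv|=1$, so $|v'|=1$. The vectors

$$e=\frac{v+v'}{\sqrt2},\qquad f=\frac{v-v'}{\sqrt2}$$

are orthonormal, and the relation $R_Bv=v'$ means that $\gamma Be=f$. The matrix $K=ef^*+fe^*$ satisfies $Kv=v$ and $Kv'=-v'$.

Choose $y$ with $y^2=\omega$, and let $A_0=y^{-K}Ay^K$. This matrix is monotone, and

$$R_{A_0}v'=y^{-1}\,y^{-K}R_Av'=y^{-2}\omega v=v.$$

In other words, $\gamma A_0e=-f$. Thus $(A_0,B,e)$ is a neutral triple with $|Be|=1/\gamma$. Lemma 4 shows that $y^{2s}=\omega^s$ is an eigenvalue of $T(A,B)$.

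(ii) The contractions $R_A$ and $R_B$ now have spectral radius less than $1$. For every real $t$ we can therefore define monotone matrices $A_t,B_t$ by

$$R_{A_t}=e^{-it}R_A,\qquad R_{B_t}=e^{it}R_B.$$

They depend analytically on $t$. The product $F$ does not change, whereas $(R_{B_t}v,v)=e^{it}(R_Bv,v)$.

It follows that the pair $(A_t\oplus A_{t+\pi},\,B_t\oplus B_{t+\pi})$, with the vector $(v,v)/\sqrt2$, falls under case (i). Let $\Delta(t)=\det\bigl(\omega^s-T(A_t,B_t)\bigr)$. Since $T$ respects direct sums,

$$\Delta(t)\,\Delta(t+\pi)=0\quad\text{for all real }t.$$

As $\Delta$ is real analytic, it vanishes identically. In particular $\Delta(0)=0$. □

*Proof of Theorem 3.* Let $d\ge2$. Consider the pairs of skew-Hermitian $d\times d$ matrices that have no common eigenvector and for which $F^s$ has distinct eigenvalues.

These form an open subset of the real space of skew-Hermitian pairs. The subset is not empty. Indeed, take $B$ diagonal with small distinct imaginary entries, and take $A$ to be a much smaller imaginary multiple of the matrix with all entries $1$.

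For such a pair $F$ is unitary. Let $Fv=\omega v$ with $|v|=1$, and put

$$v'=R_Bv,\qquad u=J_B^\gamma v,\qquad u'=J_A^\gamma v'.$$

Suppose that $u$ were an eigenvector of $B$, or $u'$ an eigenvector of $A$. Then $v$ and $v'$ would be parallel, and $v$ would be a common eigenvector. So neither is the case.

For $\delta>0$ set

$$B^\delta=B+\delta\Bigl(I-\frac{uu^*}{|u|^2}\Bigr),\qquad A^\delta=A+\delta\Bigl(I-\frac{u'u'^*}{|u'|^2}\Bigr).$$

These matrices are monotone, and we still have $R_{B^\delta}v=v'$ and $R_{A^\delta}v'=\omega v$.

An eigenvector of $B^\delta$ with imaginary eigenvalue must be parallel to $u$. This is impossible, because $B^\delta u=Bu$. The same argument applies to $A^\delta$. By Lemma 5(ii), $\omega^s$ is an eigenvalue of $T(A^\delta,B^\delta)$. Letting $\delta\to0$, we see that it is an eigenvalue of $T(A,B)$.

The divisibility therefore holds on our open set of skew-Hermitian pairs. The remainder of the division of $\det(\zeta-T)$ by $\det(\zeta-F^s)$ is holomorphic in $(A,B)$, on a connected neighborhood of the convex set of monotone pairs. The skew-Hermitian pairs are a real form of the space of all pairs. Hence the remainder vanishes identically.

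The case $d=1$ follows by applying the case $d=2$ to multiples of the identity. □

*Remark 3.* Lions and Mercier show that Algorithm I fails to converge when $A=B=i$ [10, Remark 6]. By Theorem 3, every scheme that attains the bound inherits this example. For small $\lambda>0$, the matrix $T(\lambda i,\lambda i)$ has an eigenvalue of modulus one different from $1$.

### 2.3. Damped schemes

The price of damping can be computed exactly.

**COROLLARY 1.** *Let $0<\theta\le1$, and let $T$ be a scheme of depth $s$ that satisfies (H1) and (H3). Suppose that, for all monotone $A,B$, the spectrum of $T(A,B)$ lies in the disc $|\zeta-(1-\theta)|\le\theta$. Then*

$$\kappa\ge\frac1{4\theta^2s^2}.$$

*Equality holds if and only if, for all monotone $A,B$, the characteristic polynomial of*

$$(1-\theta)I+\theta(F_\gamma)^s,\qquad\gamma=\frac1{2\theta s},$$

*divides that of $T(A,B)$.*

*Proof.* The scheme $I+\theta^{-1}\bigl(T(\theta A,\theta B)-I\bigr)$ has depth $s$, satisfies (H1)–(H3), and has splitting constant $\theta^2\kappa$. Apply Theorems 2 and 3 to it. □

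A firmly nonexpansive scheme satisfies the disc condition with $\theta=\frac12$. In depth one it therefore has $\kappa\ge1$, and equality characterizes the spectrum of Algorithm II. For $s=1$ and $\frac12<\theta<1$, the extremal schemes are Varga's convex combinations of I and II [14], which are discussed in [10, §1.3.4].

*Comments.* For products of exponentials with real coefficients, the classical restrictions on accuracy assume positivity of the coefficients [13], [7], [4], [1]. They concern the order, and they do not involve stationary solutions. Within a one-parameter family of exponential formulas, Maležič and Ostmeyer [11] observe that two equal Strang steps minimize the accumulating part of the error. This is in the spirit of Theorem 3.

Two of our tools are borrowed. The division in Lemma 1 is an instance of Cohn's weak algorithm [5]. Lemma 3 is a form of Bernstein's inequality, and bounding a polynomial degree by a number of successive calls is the idea of the polynomial method in query complexity [2].

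## 3. Examples

In this section $\lambda=1$, $\eta>0$ is a parameter, and $P=(I+\eta B)^{-1}(I+\eta A)^{-1}$.

### 3.1. The modified Craig–Sneyd scheme

For two operators and no explicit term, this scheme is

$$T=I-PC+(\tfrac12-\eta)(PC)^2.$$

It has depth $2$ and $\kappa=\eta^2$. By Theorem 2, stability requires $\eta\ge\frac14$. This is exactly the threshold found by in 't Hout and Mishra [8, Theorem 2.1] by a direct computation on scalars.

At the threshold, $T=(I-\frac12PC)^2$. By (2), this is two steps of Algorithm I, as Theorem 3 predicts.

### 3.2. The Hundsdorfer–Verwer scheme

This scheme [9] is

$$T=I-2PC+P^2C+\tfrac12(PC)^2.$$

It satisfies (H1) and (H3). With $p=1-\eta^2a^2$ we find

$$\frac1{m(a,-a)}=1-\Bigl(1-\frac1p\Bigr)^2=1+O(a^4),$$

so $\kappa=0$. By Theorem 2, for every $\eta>0$ there are real monotone matrices for which $T$ has spectral radius greater than $1$.

### 3.3. Cycles of parameters

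Apply Algorithm I in the form (2) with positive parameters $\gamma_1,\dots,\gamma_s$ in turn, normalized by $2\sum\gamma_k=1$. The cycle satisfies (H1) and (H3), and

$$\frac1{m(a,-a)}=\sum_{k=1}^s\frac{2\gamma_k}{1-\gamma_k^2a^2}.$$

If the $\gamma_k$ are not all equal, this function has at least four poles. It cannot then be the reciprocal of a quadratic polynomial, as Theorem 1 requires.

It has long been known that the theory of variable parameters breaks down without commutativity [3]. We see that *every* nonconstant cycle is unstable for some pair of real monotone matrices.

## 4. Conclusion

Under (H1)–(H3), and to first order in its decay rate, a slow mode of a real problem evolves with its speed divided by $1+\kappa\lambda^2|Be|^2$. If a time interval of length $t$ is covered with $N$ alternations in all, this factor is at least

$$1+\Bigl(\frac{t\,|Be|}{2N}\Bigr)^2.$$

Algorithm I attains this value. Every scheme of the class that attains it for some $Be\neq0$ contains the spectrum of Algorithm I. In this sense the factor two between I and II cannot be improved.

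These results have three limits.

- They concern the cross term of the error. The constants $c_A$ and $c_B$ of Remark 2 are not constrained by them.
- Assumption (H1) excludes extrapolation from several independent runs, for which $1$ is a multiple eigenvalue of $T(0,0)$.
- Assumption (H2) requires stability for all monotone pairs. We make no claim about schemes intended only for symmetric or commuting operators.

## References

[1] W. Auzinger, H. Hofstätter and O. Koch, *Non-existence of generalized splitting methods with positive coefficients of order higher than four*, arXiv:1905.05492.

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001), pp. 778–797.

[3] G. Birkhoff, R. S. Varga and D. Young, *Alternating direction implicit methods*, Advances in Computers, 3 (1962), pp. 189–273.

[4] S. Blanes and F. Casas, *On the necessity of negative coefficients for operator splitting schemes of order higher than two*, Appl. Numer. Math., 54 (2005), pp. 23–37.

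[5] P. M. Cohn, *Free Ideal Rings and Localization in General Rings*, Cambridge University Press, 2006.

[6] G. Dahlquist, *A special stability problem for linear multistep methods*, BIT, 3 (1963), pp. 27–43.

[7] D. Goldman and T. J. Kaper, *Nth-order operator splitting schemes and nonreversible systems*, SIAM J. Numer. Anal., 33 (1996), pp. 349–367.

[8] K. J. in 't Hout and C. Mishra, *Stability of the modified Craig–Sneyd scheme for two-dimensional convection-diffusion equations with mixed derivative term*, arXiv:1011.6528.

[9] W. Hundsdorfer and J. G. Verwer, *Numerical Solution of Time-Dependent Advection-Diffusion-Reaction Equations*, Springer, Berlin, 2003.

[10] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[11] M. Maležič and J. Ostmeyer, *Efficient Trotter–Suzuki schemes for long-time quantum dynamics*, arXiv:2601.18756.

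[12] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., 182 (2020), pp. 233–273.

[13] Q. Sheng, *Solving linear partial differential equations by exponential splitting*, IMA J. Numer. Anal., 9 (1989), pp. 199–212.

[14] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[15] G. Wanner, E. Hairer and S. P. Nørsett, *Order stars and stability theorems*, BIT, 18 (1978), pp. 475–489.
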